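\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{Degraded Signals in Decision-Making Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a cascade of $N$ selfish Bayesian agents testing a binary hypothesis, each of whom assumes that all the others share her belief and her likelihood. A planner chooses the beliefs and may pass each agent's observation through a noisy channel. These choices are made in advance, and no agent may ever face a history that she considers impossible. The objective is the Bayes risk of the last agent.

We show that discarding information changes the order of this risk. With bounded likelihood ratios, where the undegraded cascade fails to learn, the optimal risk is $N^{-\Theta(1)}$. For unbounded likelihood ratios with balanced and regular tails, we determine the logarithm of the optimal risk, including its leading constant. Under Gaussian noise of variance $\sigma^2$ the optimal risk is $\exp\{-(\frac{\sqrt2}{3\sigma}+o(1))(\log N)^{3/2}\}$. Without degradation, it is at least $\exp\{-O(\sqrt{\log N})\}$ for every choice of beliefs.
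\end{abstract}

\section{Introduction}
When agents decide in turn and observe only one another's decisions, most of their private information is lost. With boundedly informative signals, Bayesian agents may herd on the wrong hypothesis \cite{Banerjee,BHW,SmithS}. With unbounded signals they learn \cite{SmithS}, but possibly very slowly \cite{HMT,RV}. Under Gaussian noise, the public log-likelihood ratio grows only like $\sqrt{\log N}$ \cite{HMT}.

Seo, Raman, Rhim, Goyal, and Varshney \cite{Seo}, building on \cite{RhimG}, asked whether agents with an incorrect model can form a better team. Each of their agents has her own belief about the prior and her own likelihood, and attributes both to everyone else. Treating two agents analytically and three numerically, they found that incorrect beliefs can lower the last agent's Bayes risk, in their main example from $0.2214$ to $0.2186$. They also found that unequal noise levels change the shape of the optimal beliefs. Star networks were later treated in \cite{Star}. These works do not determine how much can be gained in a long cascade.

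Other departures from the standard model are known to help. Agents who ignore the history can break herds \cite{BernardoW}. Peres, R\'acz, Sly, and Stuhl \cite{Peres} showed that with binary signals the $n$th agent should do so with probability of order $1/n$, which gives error of order $1/n$. Misperception of these probabilities is studied in \cite{HuleihelS}. Arieli \emph{et al.} \cite{Condescension} showed that agents who mildly underrate the signals of others make finitely many mistakes in expectation. Their result assumes unbounded private beliefs with polynomial tails, so it covers neither bounded nor Gaussian signals.

The work closest in its choice of instrument alters the private signals of correctly specified agents. Lower accuracy can make a wrong herd less likely \cite{Pastine}, and a designer of signals can influence which herd forms \cite{HerdDesign}. Arieli, Babichenko, and Hann-Caruthers \cite{Garbling} garble bounded signals to maximize the probability of a correct herd. Limits on a planner who instead controls the social information are given in \cite{Brandl}.

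We keep the agents and the objective of \cite{Seo}. Every agent uses the whole history, understands her own signal, and minimizes her perceived risk. All raw observations have the same distribution, so the planner can make the likelihoods differ only by degrading them. We consider designs under which Bayes' rule is always defined, and prove the following.
\begin{enumerate}
\item For every informative observation, even a binary one, there is one infinite design along which the risk tends to zero. For bounded likelihood ratios, the optimal risk at a known horizon $N$ is $N^{-\Theta(1)}$ (Thm.~\ref{thm:bounded}).
\item Let $\lambda(t)$ be the strongest evidence that one observation supplies with probability $1/t$. If the observation is unbounded and regular in the sense of Def.~\ref{def:regular}, the optimal risk $R_N^*$ satisfies
\[
-\log R_N^*\sim\frac12\int_1^N\lambda(t)\,\frac{dt}{t},
\]
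which has order $\lambda(N)\log N$ (Thm.~\ref{thm:sharp}).
\item Beliefs alone give an exponent of at most $O(1+\lambda(2N))$. The same holds for degradation when the agents know the true prior and one another's channels (Thm.~\ref{thm:baseline}).
\end{enumerate}
The construction uses a signal under which the magnitude of an agent's perceived log-odds depends only on how many decisions she has read. A small perturbation of this signal makes her Bayesian update compute any prescribed weighted vote of the early decisions.

Sec.~\ref{sec:problem} describes the problem. Sec.~\ref{sec:run} studies belief update along a run of equal decisions and derives the lower bounds on risk. Sec.~\ref{sec:design} constructs the signals. Secs.~\ref{sec:bounded} and~\ref{sec:unbounded} treat bounded and unbounded likelihood ratios, and Sec.~\ref{sec:conclusion} concludes.

\section{Problem Description}\label{sec:problem}
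The hypothesis $H\in\{0,1\}$ has prior $\Prob[H=0]=p_0\in(0,1)$, and $\Prob_h$ denotes probability given $H=h$. Given $H=h$, the \emph{observations} $Y_1,Y_2,\ldots$ are independent with law $F_h$. The laws $F_0$ and $F_1$ are distinct and mutually absolutely continuous.

Agent $n$ does not see $Y_n$. Her \emph{private signal} is the output of a channel applied to $Y_n$. The channel may depend on $n$, but not on $H$ or on any decision, and different channels use independent randomness. Let $L_n$ be the log-likelihood ratio of her signal, for $H=1$ against $H=0$. She also sees all earlier decisions. We write $s_n=+1$ if she decides $1$ and $s_n=-1$ if she decides $0$. With error costs $c_{10},c_{01}>0$, the last agent's Bayes risk is
\[
R_N=c_{10}\,p_0\,\Prob_0[s_N=+1]+c_{01}(1-p_0)\,\Prob_1[s_N=-1].
\]

Agent $n$ has a \emph{belief} $q_n\in(0,1)$, which she uses in place of $p_0$. As in \cite{Seo}, she assumes that all agents have her belief and her signal distribution. She starts from the \emph{score} $x_0=\log\frac{c_{01}(1-q_n)}{c_{10}q_n}$ and reads the history by Bayes' rule:
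\begin{equation}\label{eq:update}
x_j=x_{j-1}+\log\frac{\Prob_1[\sgn(x_{j-1}+L_n)=s_j]}{\Prob_0[\sgn(x_{j-1}+L_n)=s_j]},\qquad 1\le j<n.
\end{equation}
Here the probabilities are over $L_n$ only. She then decides $s_n=\sgn(x_{n-1}+L_n)$. Ties are resolved by repeating the preceding decision, with $s_0=+1$. The recursion \eqref{eq:update} is \cite[Thm.~1]{Seo} written in log-odds.

Unlike \cite{Seo}, we allow discrete and bounded signals, so the probabilities in \eqref{eq:update} could vanish. A \emph{design} is a choice of a channel and a belief for each agent. It is \emph{admissible} if these probabilities are positive on every history that actually has positive probability. Let $R_N^*$ be the infimum of $R_N$ over admissible designs, which may depend on $N$.

\subsection{Strength of Evidence}
For $t\ge1$ define
\[
\lambda_h(t)=\max\Big\{\log\frac{\Prob_h[E]}{\Prob_{1-h}[E]}:\ \Prob_h[E]\ge\frac1t\Big\},
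\]
where $E$ ranges over randomized events of one observation. The maximum is attained by a Neyman--Pearson test with $\Prob_h[E]=1/t$. It is finite, nondecreasing in $t$, and positive for $t>1$. Put
\[
\lambda=\max(\lambda_0,\lambda_1),\qquad \lambda_*=\min(\lambda_0,\lambda_1),\qquad \Gamma_N=\int_1^N\lambda(t)\,\frac{dt}{t}.
\]
Every event $E$ of a degraded signal satisfies
\begin{equation}\label{eq:roc}
\Prob_h[E]\ge1/t\quad\Longrightarrow\quad\Prob_{1-h}[E]\ge e^{-\lambda(t)}\,\Prob_h[E].
\end{equation}

\begin{defn}\label{def:regular}
The observation is \emph{bounded} if $\lambda$ is bounded, that is, if $|\log(dF_1/dF_0)|$ is essentially bounded. It is \emph{unbounded and regular} if, as $t\to\infty$,
\[
\lambda(t)\to\infty,\qquad \lambda_0(t)/\lambda_1(t)\to1,\qquad \lambda(t^2)=O(\lambda(t)).
\]
\end{defn}
In the second case, iterating the last condition and using $\Gamma_N\ge\frac12\lambda(\sqrt N)\log N$ gives
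\begin{equation}\label{eq:growth}
\lambda(N)\le(\log N)^{O(1)},\qquad \Gamma_N=\Theta(\lambda(N)\log N).
\end{equation}

\subsection{Notations}
Logarithms are natural. The positive constants $c,C$ depend only on $F_0,F_1$, the prior, and the costs, and may change from line to line. Agent $n$ \emph{repeats} if $s_n=s_{n-1}$ and \emph{switches} otherwise. A \emph{run} is a maximal block of equal decisions. A decision is \emph{right} or \emph{wrong} according to the hypothesis under which a probability is computed.

\section{Belief Update Along a Run}\label{sec:run}
It follows from \eqref{eq:update} that $s_jx_j\ge0$ for $j\ge1$, so an agent's score always favors the last decision that she has read. This is the overturning principle \cite{SmithS}. If she is likely to switch at the end of a long run, then she thinks that her predecessors were likely to switch too, and so she regards their repeats as strong evidence. The next lemma quantifies this constraint. Its last part adapts the comparison with a differential equation used in \cite{HMT,RV}.

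\begin{lemma}\label{lem:run}
Consider an agent and a history that she considers possible, ending in a run of $t\ge2$ decisions $s$. Let $e^{-g}$ and $e^{-\tilde g}$ be the probabilities that she repeats when $s$ is wrong and when $s$ is right, respectively. Let $v$ be the total variation distance between the two laws of her signal. Then:
\begin{enumerate}
\item $\tilde g\le1/(t-1)$ and $g\le C$.
\item $g\le\psi(t):=(\lambda(t)+C)/(t-1)$, and $g-\tilde g\le Cv$.
\item For each $N\ge2$ there is a function $\bar D\ge0$, depending only on $N$, $s$, and her signal distribution, such that $\sum_{t\ge2}\bar D(t)\le\lambda(N)$ and $g-\tilde g\le\bar D(t)+C/N$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By symmetry let $s=+1$. For $x\ge0$ put $G(x)=\Prob_0[L<-x]$ and $\tilde G(x)=\Prob_1[L<-x]\le e^{-x}G(x)$, where $L$ is her log-likelihood ratio. Reading a repeat at score $x$ raises the score by
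\[
D(x)=\log\frac{1-\tilde G(x)}{1-G(x)}=\log\E_0[e^L\mid L\ge-x],
\]
which is nonnegative and nonincreasing. Let $0\le y_1\le\cdots\le y_t=x$ be her scores along the run. Then $g-\tilde g=D(x)$ and $x\ge(t-1)D(x)$.

If $x=0$, then $D(0)=0$, the signal is uninformative, and $g=\tilde g=0$. Suppose $x>0$. Convexity of $p\mapsto-\log(1-p)$ gives
\begin{equation}\label{eq:convex}
\tilde g\le e^{-x}g.
\end{equation}
Hence $\tilde g\le D(x)/(e^x-1)\le1/(t-1)$. By \eqref{eq:roc}, $g\le1+\lambda(e)$. This proves the first part.

It follows that $D\le(G-\tilde G)/(1-G)\le C\min(G,v)$ at $x$. If $x>\lambda(m)$, then $G(x)<1/m$ by \eqref{eq:roc}, and so $D(x)\le C/m$. If $x\le\lambda(m)$, then $D(x)\le\lambda(m)/(t-1)$. Taking $m=t$ proves the second part.

For the third part, taking $m=N$ disposes of the case $x>\lambda(N)$. Where $D(x)>0$, put $T(x)=\int_0^xdz/D(z)$. Each repeat raises $T$ by at least $1$, so $T(x)\ge t-1$. Define
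\[
\bar D(t)=\sup\{D(z):\ 0\le z\le\lambda(N),\ D(z)>0,\ T(z)\ge t-1\},
\]
with $\sup\emptyset=0$. For $y>0$, the number of $t\ge2$ with $\bar D(t)>y$ is at most $\int_0^{\lambda(N)}\mathbf 1\{D(z)>y\}\,dz/D(z)$. Integrating over $y$ gives $\sum_t\bar D(t)\le\lambda(N)$.
\end{IEEEproof}

We first bound what is possible without mismatched likelihoods.

\begin{theorem}\label{thm:baseline}
We have $R_N\ge\exp\{-C(1+\lambda(2N))\}$ in each of the following cases.
\begin{enumerate}
\item No observation is degraded, and the beliefs form any admissible design.
\item The channels are arbitrary but, in place of \eqref{eq:update}, the agents update correctly from common knowledge of the channels and the true prior.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
In the first case, \eqref{eq:roc} shows that some first decision, say $+1$, has probability at least $c$ under both hypotheses. The second agent repeats it with probability at least $\Prob_0[L\ge0]>0$ under $H=0$. All agents share the functions $D$ and $\bar D$. If the run continues, every later agent has score at least $\eta=\inf_{x\ge0}(x+D(x))>0$. By \eqref{eq:convex}, her $g$ is at most $(g-\tilde g)/(1-e^{-\eta})$. By Lem.~\ref{lem:run}, these values sum to at most $C(1+\lambda(N))$. This bounds from below the probability under $H=0$ that all decisions are $+1$.

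In the second case, the agents share one score, which is the true cost-weighted log-odds. Let $A$ be the set of histories in which every decision has conditional $\Prob_0$-probability at least $1/(2N)$. Then $\Prob_0[A]\ge1/2$. By \eqref{eq:roc}, each decision on $A$ moves the score by at most $K=\lambda(2N)$. When the magnitude of the score exceeds $K$, the contrary decision has probability below $1/(2N)$ under both hypotheses. It is then not taken on $A$, and the score moves by at most $1/N$. Thus the final magnitude on $A$ is at most $2K+C$. Summing over histories $\omega$ gives $R_N\ge c\sum_{\omega\in A}\min_h\Prob_h[\omega]\ge ce^{-2K}$.
\end{IEEEproof}

With identical signals, the quantities $g$ sum to $O(1+\lambda(N))$ over a whole run. With different signals, each agent can nearly attain the bound $\lambda(t)/t$ at her own position, and the sum can approach $\Gamma_N$. However, the same agents must correct both a wrong initial run and a wrong run that begins with a late switch. This costs a factor of two.

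\begin{theorem}\label{thm:converse}
For every $\varepsilon\in(0,1/4)$ there is a constant $C_\varepsilon$ such that, for all $N\ge2$,
\[
-\log R_N^*\le\Big(\frac12+C\varepsilon\Big)\Gamma_N+C_\varepsilon\big(\lambda(N)+\log N\big).
\]
\end{theorem}
\begin{IEEEproof}
See App.~\ref{app:converse}.
\end{IEEEproof}

\section{Signal Design}\label{sec:design}
We now construct the signal of a single agent $n$. Write $n=k+r+1$ with integers $k\ge2$ and $r\ge1$. Choose $\Lambda>0$ and put $d=\Lambda/(2r+1)$. Let
\[
\chi(x)=2\log\cosh(x/2),\qquad\text{so that }\chi'(x)=\tanh(x/2).
\]
Set $\xi_k=(r+1)d$ and $\xi_{k-1}=rd$. Define $\xi_{k-2},\ldots,\xi_0>0$ by requiring that $\chi(\xi_i)-\chi(\xi_{i-1})$ be the same for all $i$. This common difference is less than $d$, so the definition is possible whenever $\chi(\xi_k)>kd$, and then
\begin{equation}\label{eq:xi0}
\chi(\xi_0)\ge\chi(\xi_k)-kd.
\end{equation}
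For $1\le i\le k$ put
\[
D_i=\xi_i-\xi_{i-1},\qquad J_i=\xi_i+\xi_{i-1},\qquad a_i=\frac{1-e^{-D_i}}{1-e^{-2\xi_i}},\qquad b_i=e^{-J_i}a_i.
\]
Note that $D_k=d$ and $J_k=\Lambda$.

The signal will be such that, after $i\le k$ decisions, the agent's score has magnitude close to $\xi_i$ whatever those decisions were. The small deviation from $\xi_i$ stores a weighted vote. If $r$ repeats follow, the magnitude arrives close to $\Lambda$, which is also her largest log-likelihood ratio. The vote then determines whether she can still switch.

\begin{lemma}\label{lem:clock}
Suppose that $\chi(\xi_k)>kd$, that $D_1<2d$, and that $\Lambda<\lambda_*(1/u)$ for some $u\in(a_1,1)$. Then $a_i$ and $b_i$ decrease in $i$. Moreover, for any real $w_1,\ldots,w_{k-1},\theta$ and any $\eta>0$, agent $n$ can be given a belief and a channel with $2k+1$ outputs such that she considers every history possible and acts as follows.
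\begin{enumerate}
\item If $s_k=\cdots=s_{n-1}$ and $s_k\sum_{j<k}w_js_j>\theta$, she repeats with probability one. We call her \emph{frozen}.
\item Otherwise we call her \emph{active}. There is then an index $i$, depending on the history, such that her switching probability is within a factor $e^{\pm\eta}$ of $a_i$ when $s_{n-1}$ is wrong, and of $b_i$ when it is right. If the history ends in a run of length $t$, then $\xi_i\ge\min(t-1,r+1)\,d$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See App.~\ref{app:clock}.
\end{IEEEproof}

In each design below, the agents from some position $n_0\ge2$ onward come from Lem.~\ref{lem:clock}. The earlier agents receive constant signals and positive initial scores, so they all decide $+1$. Such a design is admissible.

\section{Bounded Likelihood Ratios}\label{sec:bounded}
For a bounded observation, the risk stays bounded away from zero in both cases of Thm.~\ref{thm:baseline}. Mismatched likelihoods remove this floor.

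\begin{theorem}\label{thm:bounded}
For any distinct, mutually absolutely continuous $F_0$ and $F_1$:
\begin{enumerate}
\item There is one admissible design for agents $1,2,\ldots$ along which $R_N\to0$.
\item $R_N^*\le N^{-c}$ for all large $N$.
\item If the observation is bounded, then $R_N^*\ge N^{-C}$ for all $N\ge2$.
\end{enumerate}
\end{theorem}
The proof gathers evidence from deviations that occur at rate $1/n$, as in \cite{Peres}. The use of sparse exploration and increasingly long runs goes back to Cover \cite{Cover}. Lem.~\ref{lem:clock} is what makes selfish agents carry out such a scheme.

\begin{IEEEproof}
The third part follows from Thm.~\ref{thm:converse}, since $\Gamma_N=O(\log N)$.

Fix $0<\Lambda<\lambda_*(2)$ and $u=1/2$. Give agent $n$ the parameter $k_n=\lfloor\kappa n\rfloor$, where $\kappa>0$ is small. Then $nd\to\Lambda/(2-2\kappa)$. By \eqref{eq:xi0}, for small $\kappa$ and large $n$, all $\xi_i$ are as close to $\Lambda/2$ as we wish. The mean value theorem then makes every $D_i/d$ close to $1$. Hence $a_i/d$ and $b_i/d$ are close to $1/(1-e^{-\Lambda})$ and $e^{-\Lambda}/(1-e^{-\Lambda})$, respectively. We can therefore fix $\kappa$, constants $0<b<a<a'$, and $n_0>2a'$ so that Lem.~\ref{lem:clock} applies for all $n\ge n_0$ with the following result. An active agent $n$ switches with probability in $[a/n,a'/n]$ if $s_{n-1}$ is wrong, and with probability at most $b/n$ if it is right.

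Choose a set $\mathcal A$ of positions $n\ge n_0$. Its members, the \emph{testers}, are never frozen (take $w=0$ and $\theta=1$). Define
\[
X_j=\frac{s_j-s_{j-1}}2+\frac{a+b}{2j}\,s_{j-1},\qquad S_l=\sum_{j\in\mathcal A,\,j\le l}X_j,\qquad V_l=\sum_{j\in\mathcal A,\,j\le l}\frac1j.
\]
Every other agent $n\ge n_0$ is frozen exactly when $s_{k_n}=\cdots=s_{n-1}$ and $s_{k_n}S_{k_n-1}>0$. Lem.~\ref{lem:clock} permits this because $S_{k_n-1}$ is linear in $s_1,\ldots,s_{k_n-1}$.

We work under $H=1$; the other case is symmetric. For a tester $j$ and either value of $s_{j-1}$, the conditional mean of $X_j$ is at least $(a-b)/(2j)$. Its conditional second moment is at most $C/j$, and $|X_j|\le2$. Hence $e^{-\tau S_l+cV_l}$ is a supermartingale for suitably small $\tau,c>0$. The maximal inequality gives
\begin{equation}\label{eq:vote}
\Prob_1[S_l\le0\text{ for some }l\ge l_0]\le e^{-cV_{l_0}}.
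\end{equation}

Let $K=\lceil2/\kappa\rceil$. Take $m\in[n_0,N]$ such that, for every $m'\ge m$, at most half of the agents in $(m',2m']$ are testers. Call the block $(m',Km']$ \emph{settled} if $s_{2m'}=\cdots=s_{Km'}=+1$, or if $S_{k_n-1}\le0$ for some $n$ in the block.

Condition on the history up to $m'$. While the votes $S_{k_n-1}$ are positive, no agent is frozen on $-1$. So the probability that all decisions in $[m',2m']$ are $-1$, with all these votes positive, is at most $e^{-a/4}$. Once a decision $+1$ occurs, it persists until $Km'$ with probability at least $\prod_{m'<n\le Km'}(1-b/n)\ge K^{-2b}$. Each block is thus settled with conditional probability at least $c'=(1-e^{-a/4})K^{-2b}$.

Suppose that $S_l>0$ for all $l\ge k_m-1$, that no tester in $(m,N]$ switches, and that some block inside $(m,N]$ is settled. Since $k_n\ge2m'$ for $n>Km'$, every later non-tester is frozen on $+1$, and $s_N=+1$. Using \eqref{eq:vote} and the blocks with $m'=m,Km,K^2m,\ldots$, we obtain
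\begin{equation}\label{eq:three}
\Prob_1[s_N=-1]\le e^{-cV_{k_m-1}}+\sum_{j\in\mathcal A\cap(m,N]}\frac{a'}j+(1-c')^{\lfloor\log_K(N/m)\rfloor}.
\end{equation}

For the second part, let $\mathcal A$ be the integers in $[n_0,\sqrt N]$ and let $m=\lceil\sqrt N\rceil$. The middle term of \eqref{eq:three} vanishes and the others are at most $N^{-c}$. For the first part, let $\mathcal A$ have density zero and divergent reciprocal sum, for example the primes from $n_0$ onward. Take $m=\lfloor N/K^i\rfloor$, let $N\to\infty$, and then let $i\to\infty$.
\end{IEEEproof}

\section{Unbounded and Gaussian Likelihoods}\label{sec:unbounded}
For regular unbounded observations, the bound of Thm.~\ref{thm:converse} is attained.

\begin{theorem}\label{thm:sharp}
If the observation is unbounded and regular, then
\[
-\log R_N^*=\Big(\frac12+o(1)\Big)\int_1^N\lambda(t)\,\frac{dt}t.
\]
This exponent is achieved by designs in which every private signal takes finitely many values.
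\end{theorem}
\begin{IEEEproof}
See App.~\ref{app:sharp}.
\end{IEEEproof}

The design runs a weighted majority vote in which position $n$ has weight about $\lambda(n)/n$. The agents freeze once the current run is long and its decision has collected more than half of the total weight.

\begin{corollary}\label{cor:gauss}
If $Y_n$ is $H$ plus Gaussian noise of variance $\sigma^2$, then
\[
R_N^*=\exp\Big\{-\Big(\frac{\sqrt2}{3\sigma}+o(1)\Big)(\log N)^{3/2}\Big\}.
\]
In either case of Thm.~\ref{thm:baseline}, $R_N\ge\exp\{-O(\sqrt{\log N})\}$.
\end{corollary}
\begin{IEEEproof}
Let $Q$ be the standard Gaussian tail function and let $Q(z)=1/t$. Then
\[
\lambda_0(t)=\lambda_1(t)=\log\frac{Q(z)}{Q(z+1/\sigma)}\sim\frac{\sqrt{2\log t}}{\sigma}.
\]
The observation is regular, and $\Gamma_N\sim\frac{2\sqrt2}{3\sigma}(\log N)^{3/2}$.
\end{IEEEproof}

Thus, with full Gaussian observations the risk decays more slowly than every power of $N$, whatever the beliefs. With suitably degraded observations it decays faster than every power. As a second example, the densities $f_1(y)=2y$ and $f_0(y)=2(1-y)$ on $[0,1]$ have $\lambda(t)\sim\log t$, so $R_N^*=\exp\{-(\frac14+o(1))(\log N)^2\}$.

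\section{Conclusion}\label{sec:conclusion}
When agents attribute their own beliefs and likelihoods to others, a planner can improve the order of the last agent's risk by choosing their beliefs and degrading their signals. Bounded observations then suffice for learning in probability. For regular unbounded observations the exponent grows by a factor of order at least $\log N$, and we determined its optimal value.

The designs are finely tuned, and those achieving the stated rates use the horizon $N$. We have not determined the exact polynomial exponent for bounded observations, nor how much of the gain survives if all agents must hold the true prior.

\appendices

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
Fix an admissible design. Put $\Delta=\lambda(N)+\log N$ and $\Psi=\sum_{t=2}^N\psi(t)$, so that $\Psi\le\Gamma_N+O(\Delta)$. The \emph{cost} of a sequence of decisions is minus the logarithm of its conditional probability. We find a history whose last decision is wrong and whose cost is at most about $\Psi/2$. Every prefix used below has positive probability, so Lem.~\ref{lem:run} applies by admissibility.

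\emph{Step 1: Starting a run.} By \eqref{eq:roc}, some first decision has probability at least $c$ under both hypotheses. Follow the alternating history that begins with it. Let $j\ge2$ be the first agent who, on this history, repeats with probability at least $1/N$ under some hypothesis.

If there is no such agent, the whole alternating history has probability at least $c(1-1/N)^N$ under both hypotheses, and $R_N\ge c$. Otherwise, \eqref{eq:roc} shows that alternation followed by a repeat at $j$ has cost $O(\Delta)$ under both hypotheses. This history ends in a run of length two, say of $+1$.

Relabel the remaining agents $t=2,\ldots,T$, where $T\le N$, so that agent $t$ sees a run of length $t$ if the run continues. On that history let $G_t=1-e^{-g_t}$ be her switching probability under $H=0$. By Lem.~\ref{lem:run},
\[
G_t\le g_t\le\min(\psi(t),CG_t).
\]
Let $I$ be the set of agents whose signals have total variation $v>1/N$. Call $t<T$ \emph{open} if $G_t\ge1/N$ and $t+1\in I$. We shall also use
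\begin{equation}\label{eq:shift}
\psi(t)\le\psi(t+1)+\frac{\lambda(N)+C}{t(t-1)},
\end{equation}
which lets us shift indices by one at a total error of $O(\Delta)$.

\emph{Step 2: The run continues.} Let $A_0=\sum_tg_t$ be the cost under $H=0$ of continuing the run to the end. An index that is not open has $t=T$, or $G_t<1/N$, or $t+1\notin I$. Indices of the first two kinds contribute $O(1)$ to $A_0$.

Suppose first that $\sum_{t\text{ open}}G_t<\varepsilon\Psi$. By \eqref{eq:shift},
\[
A_0\le\sum_{t\notin I}\psi(t)+C\varepsilon\Psi+O(\Delta).
\]
Also $g_t\le1/(t-1)+C/N$ for $t\notin I$, so $A_0\le\sum_{t\in I}\psi(t)+O(\Delta)$. Adding these two bounds proves the theorem in this case.

Otherwise, let $M$ be the largest index such that
\begin{equation}\label{eq:M}
\sum_{t\ge M,\ t\text{ open}}G_t\ge\varepsilon\Psi.
\end{equation}
The open indices beyond $M$ contribute at most $C\varepsilon\Psi$ to $A_0$. Therefore
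\begin{equation}\label{eq:A0}
A_0\le\sum_{t\le M}\psi(t)+\sum_{t>M,\ t\notin I}\psi(t)+C\varepsilon\Psi+O(\Delta).
\end{equation}

\emph{Step 3: The run is reversed.} For an open $m\ge M$, consider the continuation in which agent $m$ switches and all other agents repeat. Let $A_1(m)$ be its cost under $H=1$.

The repeats before $m$ cost $O(\log N)$ by the first part of Lem.~\ref{lem:run}. The switch costs at most $\Delta$, by \eqref{eq:roc} and $G_m\ge1/N$. Agent $m+1$ has a nonpositive score, so she repeats whenever $L<0$. Since $\Prob_0[L<0]\ge v>1/N$, her repeat also costs at most $\Delta$.

An agent $t\ge m+2$ sees a wrong run of length $t-m$. Let $\bar D_t$ be her function from Lem.~\ref{lem:run} for runs of $-1$. That lemma bounds the cost of her repeat by
\[
\begin{cases}
\frac1{t-m-1}+\bar D_t(t-m)+\frac CN,& t\le m/\varepsilon,\\[2pt]
\frac1{t-m-1}+\frac CN,& t>m/\varepsilon,\ t\notin I,\\[2pt]
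\psi(t-m)\le\psi(t)/(1-2\varepsilon),& t>m/\varepsilon,\ t\in I.
\end{cases}
\]
With $B_m=\sum_{m+2\le t\le\min(T,m/\varepsilon)}\bar D_t(t-m)$, this gives
\begin{equation}\label{eq:A1}
A_1(m)\le\frac1{1-2\varepsilon}\sum_{t>M,\ t\in I}\psi(t)+B_m+O(\Delta).
\end{equation}

\emph{Step 4: Choosing the switching time.} If $\varepsilon t\le m\le t$ and $m\ge2$, then $G_m\le\psi(m)\le2\psi(t)/\varepsilon$. Hence
\[
\sum_mG_mB_m\le\sum_t\frac{2\psi(t)}\varepsilon\sum_{m\le t-2}\bar D_t(t-m)\le\frac{2\Psi\lambda(N)}\varepsilon.
\]
By \eqref{eq:M}, some open $m\ge M$ has $B_m\le2\lambda(N)/\varepsilon^2$. For this $m$, adding \eqref{eq:A0} and \eqref{eq:A1} yields
\[
A_0+A_1(m)\le(1+C\varepsilon)\Psi+C_\varepsilon\Delta.
\]
Each of the two continuations ends in a wrong decision under the hypothesis used for its cost. So $-\log R_N\le\min(A_0,A_1(m))+O(\Delta)$, and the theorem follows.

\section{Proof of Lemma~\ref{lem:clock}}\label{app:clock}
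Identify a test with the pair $(\alpha,\beta)$ of its probabilities of deciding $+1$ under $H=0$ and $H=1$.

\emph{Step 1: The unperturbed signal.} Consider the constant tests $(0,0)$ and $(1,1)$, together with
\[
T_i=(1-a_i,1-b_i),\qquad T_{-i}=(b_i,a_i),\qquad 1\le i\le k.
\]
Substituting the definitions gives
\begin{equation}\label{eq:jumps}
\log\frac{1-b_i}{1-a_i}=D_i,\qquad\log\frac{a_i}{b_i}=J_i,
\end{equation}
and
\[
\sqrt{a_ib_i}+\sqrt{(1-a_i)(1-b_i)}=\frac{\sinh(D_i/2)+\sinh(J_i/2)}{\sinh\xi_i}=\frac{\cosh(\xi_{i-1}/2)}{\cosh(\xi_i/2)}=:\rho.
\]
By the choice of the $\xi_i$, the number $\rho<1$ does not depend on $i$. So every test in this family has $\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}\ge\rho$.

At score $x=\xi_{i-1}$, an agent minimizes $P=\pi_0\alpha+\pi_1(1-\beta)$, where $\pi_0=1/(1+e^x)$ and $\pi_1=1-\pi_0$. For any test in the family, the Cauchy--Schwarz inequality gives
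\[
\frac1{2\cosh(\xi_i/2)}=\rho\sqrt{\pi_0\pi_1}\le\sqrt{\pi_0\alpha\cdot\pi_1\beta}+\sqrt{\pi_1(1-\beta)\cdot\pi_0(1-\alpha)}\le\sqrt{P(1-P)}.
\]
Thus $P\ge1/(1+e^{\xi_i})$. Equality forces
\[
\pi_0\alpha=e^{-\xi_i}\pi_1\beta,\qquad\pi_1(1-\beta)=e^{-\xi_i}\pi_0(1-\alpha).
\]
This linear system is nonsingular, and by \eqref{eq:jumps} its solution is $T_i$, which attains the bound. So $T_i$ is the unique best test in the family at score $\xi_{i-1}$. Likewise $T_{-i}$ is uniquely best at $-\xi_{i-1}$, and the constant tests are uniquely best at extreme scores.

It follows that $(0,0),T_{-k},\ldots,T_{-1},T_1,\ldots,T_k,(1,1)$ are, in this order, the vertices of an increasing concave polygonal curve. In particular $a_i$, $b_i$, and $D_i$ decrease in $i$. Take a signal with one value for each of the $2k+1$ edges, whose probabilities under $H=0$ and $H=1$ are the two coordinate increments of that edge. Its log-likelihood ratios are $0,\pm z_1,\ldots,\pm z_k$, where
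\begin{equation}\label{eq:interlace}
\xi_{i-1}<z_i<\xi_i\quad(i<k),\qquad z_k=J_k=\Lambda.
\end{equation}
Call $[z_{i-1},z_i)$ \emph{cell} $i$, with $z_0=0$. At a score of magnitude $y$ in cell $i$, the agent uses $T_i$ or $T_{-i}$ according to the preceding decision. By \eqref{eq:update} and \eqref{eq:jumps}, reading a repeat changes the magnitude to $y+D_i$, and reading a switch changes it to $J_i-y$. At magnitude $z_k$ or more, she always repeats.

\emph{Step 2: Perturbation and feasibility.} Increase $\theta$ slightly, if necessary, so that it equals no value of $\pm\sum_{j<k}w_js_j$. This can be done without changing the freezing condition. Put $w_k=-\theta/r$. For small $\delta>0$, replace $D_i$ and $J_i$ by
\[
D_i'=D_i+\delta w_i,\qquad J_i'=J_i+\delta w_i,
\]
and define $a_i',b_i'$ through \eqref{eq:jumps}. These depend smoothly on $\delta$. The unique optimality in Step 1 consists of finitely many strict inequalities, so it persists. We obtain a perturbed signal with $z_i'=z_i+O(\delta)$ and $z_k'=\Lambda+\delta w_k$. Here and below, $O(\delta)$ refers to $\delta\to0$ with all other parameters fixed.

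The set of tests available from the raw observation is convex. It contains $(0,0)$, $(u,u)$, and $(ue^{-\lambda_1(1/u)},u)$. For small $\delta$ we have $a_i'<u$ and $0<J_i'<\lambda_*(1/u)$, so $(b_i',a_i')$ lies in the triangle with these vertices. Exchanging the hypotheses shows that $(1-a_i',1-b_i')$ is also available. By mixing and complementing, every test of the perturbed signal is available.

Blackwell's theorem for two hypotheses \cite{Blackwell} states that if every pair $(\alpha,\beta)$ attainable from one experiment is attainable from a second, then the first can be generated from the second by a channel. This provides the required channel.

\emph{Step 3: Recording the vote.} Choose the belief so that $x_0=\xi_0$. Since $\xi_{j-1}$ is interior to cell $j$, induction gives, for small $\delta$,
\[
x_j=s_j\xi_j+\delta\sum_{i\le j}w_is_i,\qquad 0\le j\le k.
\]
For $j>k$ define $\xi_j=\xi_k+(j-k)d$, so that $\xi_{n-1}=\Lambda$. Suppose $s_k=\cdots=s_{n-1}$. For $k\le j<n-1$ the magnitude is $\xi_j+O(\delta)$, which lies in cell $k$. Finally,
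\[
|x_{n-1}|-z_k'=\xi_k+\delta s_k\sum_{i\le k}w_is_i+r(d+\delta w_k)-\Lambda-\delta w_k=\delta\Big(s_k\sum_{i<k}w_is_i-\theta\Big).
\]
On these histories the agent is therefore frozen exactly as claimed.

\emph{Step 4: Histories with a late switch.} Let $j\in(k,n-1]$ be the first switch after position $k$. We show that the magnitude stays below $z_k'$ through time $n-1$. Since $D_1<2d$, we may fix $M$ with $\xi_k+D_1<M<\xi_{k+2}$. For small $\delta$, the following hold after time $k$.
\begin{itemize}
\item[(a)] A repeat from a cell $i<k$ ends below $M$, because $z_i+D_i<\xi_k+D_1$.
\item[(b)] A switch from magnitude at least $\xi_0$ ends below $M$. Indeed $J_1-\xi_0=\xi_1$, and $J_i-z_{i-1}<\xi_i+D_{i-1}$ for $i\ge2$ by \eqref{eq:interlace}.
\item[(c)] A switch from a cell $i<k$ ends above $\xi_0$, because $J_i-z_i>\xi_{i-1}$.
\item[(d)] A switch from magnitude $y<\xi_0$ ends below a magnitude already attained since time $k$. By (c), the preceding switch was from some magnitude $y^*$ in cell $k$. Hence $y\ge J_k'-y^*$, and $J_1'-y<y^*$.
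\end{itemize}
Thus $m_l=\max(M,|x_k|,\ldots,|x_l|)$ can increase only through a repeat in cell $k$, and then by at most $D_k'$.

Now $|x_j|=\Lambda-\xi_{j-1}+O(\delta)\le\xi_{k-1}+O(\delta)$. This is below $z_k'$, and a repeat in cell $k$ at step $j+1$ would end below $M$. With $\gamma=\xi_{k+2}-M\in(0,2d)$, we get $m_{j+1}=m_{j-1}\le\xi_{j+1}-\gamma+O(\delta)$. By induction,
\[
m_l\le\xi_l-\gamma+O(\delta)<z_k',\qquad j+1\le l\le n-1.
\]
So the agent is active. Steps 3 and 4 also show that she reads every decision with a nonconstant test, so she considers every history possible.

\emph{Step 5: Switching probabilities.} An active agent whose final magnitude is in cell $i$ switches with probability $a_i'$ or $b_i'$. For small $\delta$ these are within a factor $e^{\pm\eta}$ of $a_i$ and $b_i$. After a run of length $t$, her magnitude is at least $(t-1)d-O(\delta)$. If $i<k$, then \eqref{eq:interlace} gives $\xi_i\ge(t-1)d$ for small $\delta$. If $i=k$, then $\xi_i=(r+1)d$. This completes the proof.

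\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
By \eqref{eq:growth}, $\lambda(N)+\log N=o(\Gamma_N)$. Thm.~\ref{thm:converse} therefore gives the upper bound on $-\log R_N^*$. For the lower bound, fix $0<\varepsilon\le0.01$. Limits below are taken as $N\to\infty$, uniformly in $n$.

\emph{Step 1: Parameters.} Let $n_0=\lceil\lambda(N)^2\rceil$. For $n_0\le n\le N$ put
\[
k_n=\lfloor(\tfrac12-\varepsilon)n\rfloor,\qquad u_n=\frac{3\lambda(N)}n,\qquad\Lambda_n=\lambda_*(1/u_n)-1.
\]
Let $r_n$ and $d_n$ be the corresponding parameters of Sec.~\ref{sec:design}. Then $\Lambda_n$ is nondecreasing in $n$, $\Lambda_n\to\infty$, and
\[
d_n=\frac{1+o(1)}{1+2\varepsilon}\cdot\frac{\Lambda_n}n\to0.
\]
In particular $0.95\Lambda_n\le nd_n\le\Lambda_n$ for large $N$.

Since $\chi(x)\ge x-2\log2$, we have $\chi(\xi_{k_n})-k_nd_n\ge(r_n-k_n)d_n-2\log2\to\infty$. So $\xi_0\to\infty$ by \eqref{eq:xi0}, and consequently $D_1\sim d_n$ and $a_1\sim d_n$. All hypotheses of Lem.~\ref{lem:clock} hold, with $u=u_n$.

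Take $\eta$ small in that lemma. Let agent $n$ be active and see a run of length $t$, and put $f=\min(t/n,\frac12+\varepsilon)$. If the run is wrong, she switches with probability at least $1-e^{-d_n}$, because $a_i\ge a_{k_n}>1-e^{-d_n}$. If it is right, she switches with probability at most $2d_ne^{-J}$, where $J=J_i$ satisfies
\begin{equation}\label{eq:J}
J\ge2\xi_0\to\infty,\qquad J\ge2\xi_i-2d_n\ge2fnd_n-4d_n\ge1.9f\Lambda_n-1.
\end{equation}

Let $W=\sum_{n=n_0}^Nd_n$. Comparison with an integral gives
\[
\sum_{n=n_0}^N\frac{\Lambda_n}n=\int_1^N\lambda_*(t)\,\frac{dt}t-O\big(\lambda(N)\log\lambda(N)+\log N\big).
\]
By regularity and \eqref{eq:growth}, $W=(1+o(1))\Gamma_N/(1+2\varepsilon)$.

\emph{Step 2: The design.} Say that step $n\in[n_0,N]$ has \emph{sign} $s_{n-1}$ and \emph{weight} $d_n$, and that it belongs to the run containing $s_{n-1}$. Call it \emph{old} if $s_{k_n}=\cdots=s_{n-1}$, and \emph{young} otherwise. Freeze agent $n$ exactly when step $n$ is old and the steps $m\le n$ of the same sign have total weight greater than $W/2$. At an old step this total equals
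\[
\sum_{m=n_0}^nd_m\,\frac{1+s_{k_n}s_{m-1}}2,
\]
and the terms with $m>k_n$ are constants. So the rule has the form allowed by Lem.~\ref{lem:clock}. Since $k_n$ is nondecreasing, once one agent is frozen, all later agents are frozen on the same decision.

We bound the error under $H=1$. The argument does not use the initial sign, so it applies equally under $H=0$. Call a step \emph{bad} if it has sign $-1$ and its agent is active, or if it has sign $+1$ and is young. We claim that
\begin{equation}\label{eq:bad}
s_N=-1\quad\Longrightarrow\quad\text{the bad steps have total weight at least }W/2-1.
\end{equation}
If $s_N=-1$, no agent is frozen on $+1$. If some agent is frozen on $-1$, the steps of sign $-1$ before the first such agent are bad and have weight at least $W/2-1$. If no agent is frozen, the old steps of sign $+1$ have total weight at most $W/2$, since otherwise the last of them would be frozen. All other steps are then bad. This proves \eqref{eq:bad}.

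\emph{Step 3: An exponential moment.} At a step $n$ of sign $+1$, let $y_n$ be the total weight of the young steps $m\le n$ of the current run. If that run has length $t$, these steps satisfy $n-t<m\le n$ and $(\frac12-\varepsilon)m<n-t$. Since $d_m\le\Lambda_n/m$ and $f\le0.51$, we obtain from \eqref{eq:J}, for an active agent $n$,
\begin{equation}\label{eq:young}
y_n\le-\Lambda_n\log(1-f)\le1.4f\Lambda_n\le\tfrac34J+1.
\end{equation}
Define
\[
U_n=\begin{cases}
e^{(1-\varepsilon)d_n},&\text{sign $-1$, active, repeat},\\
\varepsilon\,e^{(1-\varepsilon)d_n},&\text{sign $-1$, switch},\\
\varepsilon^{-1}e^{y_n},&\text{sign $+1$, switch},\\
1,&\text{otherwise}.
\end{cases}
\]
At an active step of sign $-1$, the conditional mean of $U_n$ is at most
\[
\varepsilon e^{(1-\varepsilon)d_n}+(1-\varepsilon)e^{-\varepsilon d_n}=1+O(d_n^2)\le e^{\varepsilon d_n}.
\]
At an active step of sign $+1$, by \eqref{eq:J} and \eqref{eq:young}, it is at most
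\[
1+2\varepsilon^{-1}d_ne^{1-J/4}\le e^{\varepsilon d_n}.
\]
Both bounds hold for large $N$. At a frozen step $U_n=1$. Therefore $\E_1[\prod_nU_n]\le e^{\varepsilon W}$.

On the event $s_N=-1$, every run of $+1$ ends in a switch, so every young step of sign $+1$ is counted in some factor $e^{y_n}$. Switches from $+1$ to $-1$ are also at least as numerous as switches in the other direction, so the factors $\varepsilon^{\pm1}$ have product at least one. By \eqref{eq:bad}, $\prod_nU_n\ge e^{(1-\varepsilon)(W/2-1)}$ on this event. Markov's inequality gives
\[
\Prob_1[s_N=-1]\le\exp\{1-(1-3\varepsilon)W/2\}.
\]
The same bound holds for $\Prob_0[s_N=+1]$. Hence
\[
\liminf_{N\to\infty}\frac{-\log R_N^*}{\Gamma_N}\ge\frac{1-3\varepsilon}{2(1+2\varepsilon)},
\]
and letting $\varepsilon\to0$ completes the proof.

\begin{thebibliography}{99}
\bibitem{Banerjee} A.~V. Banerjee, ``A simple model of herd behavior,'' \emph{Quart. J. Econ.}, vol.~107, no.~3, pp.~797--817, 1992.
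\bibitem{BHW} S.~Bikhchandani, D.~Hirshleifer, and I.~Welch, ``A theory of fads, fashion, custom, and cultural change as informational cascades,'' \emph{J. Polit. Econ.}, vol.~100, no.~5, pp.~992--1026, 1992.
\bibitem{SmithS} L.~Smith and P.~S{\o}rensen, ``Pathological outcomes of observational learning,'' \emph{Econometrica}, vol.~68, no.~2, pp.~371--398, 2000.
\bibitem{HMT} W.~Hann-Caruthers, V.~V. Martynov, and O.~Tamuz, ``The speed of sequential asymptotic learning,'' \emph{J. Econ. Theory}, vol.~173, 2018, arXiv:1707.02689.
\bibitem{RV} D.~Rosenberg and N.~Vieille, ``On the efficiency of social learning,'' \emph{Econometrica}, vol.~87, no.~6, 2019.
\bibitem{Seo} D.~Seo, R.~K. Raman, J.~B. Rhim, V.~K. Goyal, and L.~R. Varshney, ``Beliefs in decision-making cascades,'' arXiv:1812.04419, 2018.
\bibitem{RhimG} J.~B. Rhim and V.~K. Goyal, ``Social teaching: Being informative vs. being right in sequential decision making,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013, arXiv:1212.6592.
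\bibitem{Star} D.~Seo, R.~K. Raman, and L.~R. Varshney, ``Decision making in star networks with incorrect beliefs,'' arXiv:1912.12284, 2019.
\bibitem{BernardoW} A.~E. Bernardo and I.~Welch, ``On the evolution of overconfidence and entrepreneurs,'' \emph{J. Econ. Manage. Strategy}, vol.~10, no.~3, 2001.
\bibitem{Peres} Y.~Peres, M.~Z. R\'acz, A.~Sly, and I.~Stuhl, ``How fragile are information cascades?'' arXiv:1711.04024, 2017.
\bibitem{HuleihelS} W.~Huleihel and O.~Shayevitz, ``Sharp thresholds of the information cascade fragility under a mismatched model,'' arXiv:2006.04117, 2020.
\bibitem{Condescension} I.~Arieli, Y.~Babichenko, S.~M\"uller, F.~Pourbabaee, and O.~Tamuz, ``The hazards and benefits of condescension in social learning,'' arXiv:2301.11237, 2023.
\bibitem{Pastine} I.~Pastine and T.~Pastine, ``Signal accuracy and informational cascades,'' working paper, 2006.
\bibitem{HerdDesign} I.~Arieli, R.~Gradwohl, and R.~Smorodinsky, ``Herd design,'' in \emph{Proc. ACM Conf. Economics and Computation}, 2022.
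\bibitem{Garbling} I.~Arieli, Y.~Babichenko, and W.~Hann-Caruthers, working paper on garbling private signals in social learning, 2024, as described in \cite[Sec.~1]{Brandl}.
\bibitem{Brandl} F.~Brandl, W.~Huang, and A.~Jain, ``On the inefficiency of social learning,'' arXiv:2602.08812, 2026.
\bibitem{Cover} T.~M. Cover, ``Hypothesis testing with finite statistics,'' \emph{Ann. Math. Statist.}, vol.~40, no.~3, pp.~828--835, 1969.
\bibitem{Blackwell} D.~Blackwell, ``Equivalent comparisons of experiments,'' \emph{Ann. Math. Statist.}, vol.~24, no.~2, pp.~265--272, 1953.
\end{thebibliography}

\end{document}
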